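# A Short Proof of Safety for On-the-Fly Bandit Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

A safety filter built on a learned model may admit no input at all when the model is too uncertain. Capone, Cosner, Ames and Hirche (2025) respond to such infeasibility by taking an optimistic measurement. Their main theorem says that, under fast enough sampling, this keeps the system safe and uses finitely many measurements. Its proof takes ten lemmas and a corollary. We give a two-step proof from the standard Gaussian process confidence bound, which we also prove. A determinant bounds the number of measurements, and a single integration then bounds the total loss of the barrier function. The argument uses neither an invariance theorem nor feasibility of the filter on the whole safe set. The published statement needs three corrections, and we show by counterexamples that none can be omitted. In particular, the constant in our sampling condition is optimal.

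## 1. Introduction

Learning-based controllers are often protected by a filter that accepts an input only if it is safe for every plausible model. With little data, the filter may reject every input. The usual remedy is a backup controller, which itself requires knowledge of the system.

Capone et al. (2025) dispense with the backup. Whenever their filter is not strictly feasible, they explore for a time $\Delta t$ with an optimistic input. They prove safety in three stages:

- Enough data make the filter feasible throughout the safe set.
- Feasibility throughout the safe set implies invariance.
- A trajectory cannot reach the boundary before it has gathered that much data.

The last two stages require regularity of the filter, comparison arguments, and a case analysis that matches level crossings with sampling instants.

We replace these two stages by one observation. Near the boundary, the barrier function can decrease only during exploration. A bound on the *total time* spent exploring therefore gives safety directly, regardless of when the explorations occur or where the filter ends up being feasible. Our contributions are the following:

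1. We give a short, self-contained proof of Theorem 3.2 of Capone et al. (2025), in corrected form.
2. The same proof weakens the initial condition, allows arbitrary inputs between a measurement and the model update, and keeps the barrier function bounded away from zero.
3. We show that the theorem is false without any one of the corrections.

Section 2 fixes the setting, and Section 3 states the algorithm and the theorem. Section 4 compares the statement and proof with the original, and Section 5 presents the counterexamples. Sections 6 and 7 contain related work and conclusions. The whole proof of the theorem is in Appendix A.

## 2. Background and Problem Setting

The setting is that of Capone et al. (2025). The system is

$$\dot x=F(x,u)\triangleq f(x)+g(x)u,\qquad x\in\mathcal X,\ u\in\mathcal U, \tag{1}$$

where $\mathcal X\subseteq\mathbb R^n$ is open and connected, $\mathcal U\subset\mathbb R^m$ is compact, and $f,g$ are unknown and locally Lipschitz. The safe set is $\mathcal C=\{h\ge0\}\subset\mathcal X$, where $h$ is continuously differentiable and has $0$ as a regular value. A trajectory is *safe* if it never leaves $\mathcal C$.

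**Assumption 2.1.** $\|F(x,u)\|_2\le L_{\dot x}$ on $\mathcal X\times\mathcal U$.

**Assumption 2.2.** $\mathcal C$ is compact, and $h$ is $L_h$-Lipschitz on $\mathcal X$.

**Assumption 2.3.** A locally Lipschitz nominal controller $\pi_{\rm nom}:\mathcal X\to\mathcal U$ is given.

### 2.1. Control Barrier Functions

Write $\dot h(x,u)=\nabla h(x)^\top F(x,u)$. We require $h$ to be a control barrier function (Ames et al., 2017) with a margin.

**Assumption 2.4.** There are $\epsilon>0$ and a strictly increasing, $L_\alpha$-Lipschitz function $\alpha$ with $\alpha(0)=0$ such that

$$\max_{u\in\mathcal U}\dot h(x,u)\ge\epsilon-\alpha(h(x))\qquad\text{for all }x\in\mathcal X .$$

### 2.2. Gaussian Process Model

Write $z=(x,u)$. Each coordinate $F_i$ is modeled by a zero-mean Gaussian process with kernel

$$k_i(z,z')=k_{f_i}(x,x')+\sum_{j=1}^m u_j\,k_{g_{i,j}}(x,x')\,u_j'.$$

The $q$-th measurement is $y^{(q)}=F(z^{(q)})+\xi^{(q)}$.

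**Assumption 2.5.** The vectors $\xi^{(q)}$ are i.i.d., and $\xi_i^{(q)}$ is $s_i$-sub-Gaussian with $s_i>0$. That is, $\mathbb E\exp(\lambda\xi_i^{(q)})\le\exp(\lambda^2s_i^2/2)$ for all $\lambda\in\mathbb R$.

**Assumption 2.6.** $F_i$ has norm at most $B_i$ in the reproducing kernel Hilbert space (RKHS) of $k_i$. The kernels are normalized so that $k_i(z,z)\le1$.

After $N$ measurements, let $K_{i,N}=[k_i(z^{(p)},z^{(q)})]_{p,q\le N}$, $\mathbf k_i(z)=[k_i(z,z^{(q)})]_{q\le N}$ and $\mathbf y_i=[y_i^{(q)}]_{q\le N}$. The posterior mean, posterior variance and maximal information gain are

$$
\begin{aligned}
\mu_{i,N}(z)&=\mathbf k_i(z)^\top(K_{i,N}+s_i^2I)^{-1}\mathbf y_i,\\
\sigma_{i,N}^2(z)&=k_i(z,z)-\mathbf k_i(z)^\top(K_{i,N}+s_i^2I)^{-1}\mathbf k_i(z),\\
\gamma_{i,N}&=\sup_{z^{(1)},\dots,z^{(N)}}\tfrac12\log\det(I+s_i^{-2}K_{i,N}).
\end{aligned}
\tag{2}
$$

## 3. Safety Through a Bound on Exploration Time

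Let $\mu_N=(\mu_{1,N},\dots,\mu_{n,N})^\top$. Given scaling factors $\beta_N$, define a width and two confidence bounds for $\dot h$:

$$
\begin{aligned}
w_N(z)&=L_h\beta_N\Big(\sum_{i=1}^n\sigma_{i,N}^2(z)\Big)^{1/2},\\
LCB_N(z)&=\nabla h(x)^\top\mu_N(z)-w_N(z),\\
UCB_N(z)&=\nabla h(x)^\top\mu_N(z)+w_N(z).
\end{aligned}
$$

**Algorithm 1** (Capone et al., 2025). Start with $N=0$ and repeat the following.

- **Filter.** While $\max_{u\in\mathcal U}LCB_N(x,u)>\epsilon/2-\alpha(h(x))$, apply an input closest to $\pi_{\rm nom}(x)$ among those $u\in\mathcal U$ with
$$LCB_N(x,u)\ge\epsilon/2-\alpha(h(x)). \tag{3}$$
- **Explore.** Otherwise, choose $u\in\arg\max_{v\in\mathcal U}UCB_N(x,v)$ and measure at $z^{(N+1)}=(x,u)$. For a time $\Delta t$, apply a locally Lipschitz controller whose initial value is $u$. Then update the model and increase $N$ by one.

A closed-loop trajectory is any absolutely continuous solution of (1) that obeys these rules, with all choices made without knowledge of future noise. Remark A.2 addresses existence.

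**Theorem 3.1.** *Let Assumptions 2.1–2.6 hold and let $\delta\in(0,1]$. Fix a nondecreasing sequence*

$$\beta_N\ge\max_{i\le n}\Big(B_i+\sqrt{2\big(\gamma_{i,N}+\log(n/\delta)\big)}\Big). \tag{4}$$

*Let the integer $M$ and the sampling time $\Delta t>0$ satisfy*

$$M>\frac{32\beta_M^2L_h^2}{\epsilon^2}\sum_{i=1}^n\frac{\gamma_{i,M}}{\log(1+s_i^{-2})}, \tag{5}$$

$$\Delta t\le\frac{\epsilon}{2L_\alpha L_hL_{\dot x}M}. \tag{6}$$

*Suppose that $\alpha(h(x(0)))\ge\epsilon/2$. Then, with probability at least $1-\delta$, Algorithm 1 takes fewer than $M$ measurements and*

$$h(x(t))\ge\frac{\epsilon}{2L_\alpha M}>0\qquad\text{for all }t\ge0 .$$

*In particular, the closed loop is safe.*

The proof is in Appendix A. The idea is that condition (5) keeps the total exploration time below $M\Delta t$. By (6), this is too little time to cross the layer $0\le h\le\epsilon/(2L_\alpha)$, and inside that layer the filter never lets $h$ decrease.

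## 4. Discussion and Limitations

**The statement.** Our $M$ and $s_i$ are the $\Delta N_{\max}$ and $\sigma_{i,\rm ns}$ of Capone et al. (2025). We read their notation as their proofs use it: $L_\alpha$ is a Lipschitz constant of $\alpha$, the trace in the width sums variances, the information gain contains $s_i^{-2}$, and the logarithm in (5) stands inside the sum.

Even with these readings, their Theorem 3.2 is false as printed. Theorem 3.1 makes three corrections.

1. *Sampling time.* The printed condition is $\Delta t>\epsilon/(L_\alpha L_hL_{\dot x}M)$. The condition used in their Lemma B.11 is (6), with strict inequality.

2. *Scaling factor.* The printed choice is
$$\beta_N=\max_{i\le n}\Big(B_i+s_i\sqrt{2\big(\gamma_{i,N}+1+\log(n/\delta)\big)}\Big). \tag{7}$$
It satisfies (4) when all $s_i\ge1$, and is then covered unchanged. For small noise it can be too small. Replacing the prefactor $s_i$ by $\max\{1,s_i\}$ repairs it.

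3. *Normalization.* The bound $k_i(z,z)\le1$ is used in their Lemma B.7 but is not among their assumptions.

These corrections lose nothing that the original argument provides. We use (4) only to make the confidence bounds valid. On the event that they are valid, our proof works for every nondecreasing positive sequence $\beta_N$, including (7) at any noise level. We also relax the original initial condition $\alpha(h(x(0)))\ge\epsilon$.

**The proof.** The two proofs correspond as follows.

| Capone et al. (2025) | Purpose | Here |
|---|---|---|
| B.1, B.3 | Confidence bounds, from a cited result | Lemma A.1, proved in full |
| B.7, B.8, B.9 | Variance sums and feasibility on all of $\mathcal C$ | Step 1, at sampled points only |
| B.2, B.4, B.5, B.6 | Lipschitz filter, invariance and comparison arguments | Not needed for the safety bound |
| B.10, B.11 | Counting samples before a hypothetical exit | Step 2, one integration |

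Step 1 condenses the calculation in their Lemmas B.7–B.9. The main simplification is Step 2, which makes the six statements in the last two rows unnecessary. It uses only the speed limit during exploration, so after each measurement the exploratory input may be any measurable signal in $\mathcal U$.

**Limitations.** Like the original, the theorem requires some $M$ to satisfy (5). With equality in (4), such an $M$ exists whenever $\gamma_{i,N}=o(\sqrt N)$ for all $i$. The resulting sampling rate is a worst-case one and may be very high.

## 5. Counterexamples

The next result shows that each correction is needed. It plays no part in the proof of Theorem 3.1.

**Proposition 5.1.** *Fix $\delta\in(0,1/2)$ and use the scaling factor (7). In each case below there is an instance, with convex $\mathcal U$ and constant exploratory inputs, that satisfies all the other hypotheses of Theorem 3.1.*

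*(a) For any given $c>1/2$, condition (6) is replaced by $\Delta t=c\,\epsilon/(L_\alpha L_hL_{\dot x}M)$, and the state leaves $\mathcal C$ with probability one.*

*(b) Condition (4) is dropped, and the state leaves $\mathcal C$ with probability at least $1/2$.*

*(c) The normalization $k_i(z,z)\le1$ is dropped, and with probability one the state leaves $\mathcal C$ or more than $M$ measurements are taken.*

The proof is in Appendix B. Part (a) with $c>1$ refutes the printed sampling condition. With $1/2<c<1$, it shows that merely reversing the printed inequality is not enough. Thus the factor $2$ in (6) is the smallest possible.

## 6. Related Work

### 6.1. Control Barrier Functions

The closest work is Capone et al. (2025), and we know of no other proof of its theorem. Its precursor (Capone et al., 2023) treats squared-exponential kernels and a different algorithm, with a state-dependent sampling time and no margin in the filter. It also argues through feasibility at every state, followed by an invariance theorem. Castañeda et al. (2022) and Lederer et al. (2024) instead use event-triggered learning to prevent infeasibility.

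Charging the loss of a certificate to the total time spent in a bad mode is a familiar device in switched systems (Zhai et al., 2001) and in control under denial of service (De Persis & Tesi, 2015). Step 2 applies it to exploration.

### 6.2. Gaussian Process Bandits

Lemma A.1 and its proof by Gaussian mixtures are due to Abbasi-Yadkori et al. (2011) and, for kernels, Abbasi-Yadkori (2012); see also Whitehouse et al. (2023). The form (7) goes back to Chowdhury & Gopalan (2017). Their bound requires a regularizer of at least one, as Fiedler et al. (2024) explain.

The determinant estimate in Step 1 is that of Srinivas et al. (2012, Lemmas 5.3 and 5.4). Using it to count rounds of large uncertainty is standard (Huang et al., 2021; Flynn & Reeb, 2025).

## 7. Conclusion

On-the-fly bandit exploration is safe because it explores for a bounded total time and, near the boundary, loses ground only while exploring. Arguing in this order removes most of the trajectory analysis from the original proof and yields the optimal constant in the sampling condition.

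## Appendix A. Proof of Theorem 3.1

We first prove the standard confidence bound. We use Ville's inequality: a nonnegative supermartingale with initial value $1$ ever reaches a level $a>0$ with probability at most $1/a$.

**Lemma A.1.** *Under Assumptions 2.2, 2.5 and 2.6 and condition (4), with probability at least $1-\delta$,*

$$LCB_N(z)\le\dot h(z)\le UCB_N(z)\qquad\text{for all }N\text{ and all }z\in\mathcal X\times\mathcal U. \tag{8}$$

*Proof.* Fix a coordinate $i$ and omit its index. In the RKHS, let $k_z=k(z,\cdot)$ and $\phi_q=k_{z^{(q)}}/s$, with $\phi_q=0$ if the $q$-th measurement is never taken. Put

$$V_N=I+\sum_{q\le N}\phi_q\otimes\phi_q,\qquad S_N=\sum_{q\le N}\frac{\xi^{(q)}}{s}\,\phi_q .$$

By the Woodbury identity, (2) reads $\sigma_N^2(z)=\langle k_z,V_N^{-1}k_z\rangle$ and $\mu_N(z)-F(z)=\langle k_z,V_N^{-1}(S_N-F)\rangle$. Since $V_N\succeq I$, Cauchy–Schwarz gives

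$$|\mu_N(z)-F(z)|\le\big(\|F\|+\|S_N\|_{V_N^{-1}}\big)\,\sigma_N(z). \tag{9}$$

Apply Gram–Schmidt to $\phi_1,\phi_2,\dots$. In the resulting coordinates, $\phi_q$ is supported on the first $q$ entries and is determined before $\xi^{(q)}$ is drawn. By Assumption 2.5, for each fixed real sequence $\theta$,

$$\exp\Big(\langle\theta,S_N\rangle-\tfrac12\sum_{q\le N}\langle\theta,\phi_q\rangle^2\Big)$$

is a nonnegative supermartingale with initial value $1$. So is its average over i.i.d. standard normal entries of $\theta$. Completing the square shows that this average equals

$$\det(I+s^{-2}K_N)^{-1/2}\exp\big(\tfrac12\|S_N\|_{V_N^{-1}}^2\big).$$

By Ville's inequality, with probability at least $1-\delta/n$ it stays below $n/\delta$. In that case $\|S_N\|^2_{V_N^{-1}}\le2(\gamma_N+\log(n/\delta))$ for all $N$.

A union bound over $i$, together with (9) and (4), gives $|\mu_{i,N}-F_i|\le\beta_N\sigma_{i,N}$ for all $i$ and $N$. Since $\|\nabla h\|_2\le L_h$, this implies $|\nabla h^\top(\mu_N-F)|\le w_N$, which is (8). ∎

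**Proof of Theorem 3.1.** We work on the event (8).

*Step 1: fewer than $M$ explorations begin.* Suppose that $M$ of them begin. For $q\le M$, at the point $z^{(q)}=(x,u)$ we have

$$UCB_{q-1}(z^{(q)})\ge\epsilon-\alpha(h(x)),\qquad LCB_{q-1}(z^{(q)})\le\epsilon/2-\alpha(h(x)).$$

The first inequality follows from (8) and Assumption 2.4, because $u$ maximizes the upper bound. The second holds because exploration was triggered. Subtracting gives $w_{q-1}(z^{(q)})\ge\epsilon/4$.

Let $v_{i,q}=\sigma^2_{i,q-1}(z^{(q)})\in[0,1]$. Successive Schur complements and Bernoulli's inequality give

$$e^{2\gamma_{i,M}}\ge\det(I+s_i^{-2}K_{i,M})=\prod_{q=1}^M(1+s_i^{-2}v_{i,q})\ge(1+s_i^{-2})^{\sum_qv_{i,q}}.$$

Therefore

$$\frac{M\epsilon^2}{16}\le\sum_{q=1}^Mw_{q-1}(z^{(q)})^2\le L_h^2\beta_M^2\sum_{i,q}v_{i,q}\le L_h^2\beta_M^2\sum_{i=1}^n\frac{2\gamma_{i,M}}{\log(1+s_i^{-2})},$$

which contradicts (5).

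*Step 2: safety.* Let $r=\epsilon/(2L_\alpha)$. Then $\alpha(r)\le\epsilon/2$, so $h(x(0))\ge r$. Consider any time $t$ with $h(x(t))<r$, and let $t_0$ be the last earlier time at which $h=r$. On $[t_0,t]$ we have $\alpha(h)\le\epsilon/2$, so (3) and (8) give $\dot h\ge0$ whenever the filter is active. The rest of $[t_0,t]$ is spent exploring. It has total length at most $(M-1)\Delta t$ by Step 1, and there $\dot h\ge-L_hL_{\dot x}$. Integrating and using (6),

$$h(x(t))\ge r-(M-1)\,\Delta t\,L_hL_{\dot x}\ge\frac rM .\qquad∎$$

**Remark A.2 (existence of trajectories).** The proof covers every trajectory for as long as it is defined, so uniqueness is irrelevant. If $\mathcal U$ is convex, as in the original cone program, and the kernels are continuous, then trajectories exist for all time on the event (8).

Indeed, $LCB_N$ is then continuous and concave in $u$. Where (3) is strictly feasible, the filter has a unique minimizer, and strictly feasible inputs are dense among feasible ones. These inputs stay feasible at nearby states, so every limit of nearby minimizers is the minimizer. Hence the filter is continuous, and Peano's theorem gives local solutions in both modes. A bounded time interval contains finitely many switches. By Assumption 2.1 and the theorem, the state has a limit in $\mathcal C$ at its end, from which the solution continues.

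## Appendix B. Proof of Proposition 5.1

### B.1. Sampling Time

We construct an input that looks best at every sampling instant but lowers $h$ at almost full speed in between.

**Parameters.** For $\eta\in(0,1/4)$ put

$$L=1+2\eta,\qquad w_*=\frac{1/4+\eta}{1-2\eta},\qquad\lambda=\frac{16w_*^2(1+\eta)^3L}{c}.$$

Since $\lambda\to1/c$ as $\eta\to0$, we can fix $\eta$ with $\lambda<2$. All asymptotic statements below refer to a further parameter $b\to\infty$. Set

$$M=\lceil32(1+\eta)^3\eta^{-2}b^2\log b\rceil,\qquad\Delta t=\frac c{LM},\qquad B_i=(1+\eta)b,\qquad s_i=\frac1\eta .$$

The noise is identically zero. Because $s_i\ge1$, the choice (7) satisfies (4). Note that $\beta_0$ does not depend on the kernels.

**System.** Let $n=m=2$, $\mathcal U=\operatorname{conv}\{0,e_1,e_2\}$, $\pi_{\rm nom}=0$, $\alpha(r)=r$, $\epsilon=1$ and $x(0)=(1,0)$. Let $d(x)$ be the distance to the segment $\{2\}\times[-1,1]$. Put $h=2-d$ for $d\ge1$ and $h=(3-d^2)/2$ for $d\le1$, and let $\mathcal X=\{h>-\eta\}$. Then $L_h=1$, and $\nabla h$ is Lipschitz and has norm one wherever $h\le1$. On $[-1,1]^2$ we have $h(x)=x_1$.

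Let $h_q=\frac12+(1-q)\Delta t$ and $x^q=(h_q,q\eta\Delta t)$, and let $Q$ be the last index with $h_Q\ge0$. Since $L/c<\lambda<2$, we have $Q\le LM/(2c)+1<M$ for large $b$.

Choose a Lipschitz function $P:\mathbb R\to[-1-\eta,1+\eta]$ with

$$P(q)=\tfrac34+\eta-h_q,\qquad\int_q^{q+1}P=-1\qquad(q=0,\dots,Q).$$

For instance, take narrow spikes at the integers and values slightly below $-1$ between them. With $\tau=x_2/(\eta\Delta t)$, define the affine map $F(x,\cdot)$ by

$$F(x,0)=-\frac{\Delta t}{\beta_0}(1-|\tau|)_+e_1,\qquad F(x,e_1)=(1-h)_+\nabla h,\qquad F(x,e_2)=(P(\tau),\eta).$$

Assumption 2.1 holds with $L_{\dot x}=L$, and the input $e_1$ verifies Assumption 2.4. Holding $e_2$ for a time $\Delta t$ moves $x^q$ to $x^{q+1}$.

**Kernels.** Let $v=w_*^2/b^2$, $\psi_1=0$ and $\psi_2=\min\{\frac12,v(1+\eta^2v)^\tau\}^{1/2}$. Take $k_i(z,z')=\Psi_i(z)^\top\Psi_i(z')$, where

$$\Psi_i=\Big(f_i,\ \frac{u_1g_{i,1}}b,\ \frac{u_2g_{i,2}}{\eta b},\ u_2\psi_i\Big)^\top .$$

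The first three features are uniformly $O(1/b)$, and $F_i=(1,b,\eta b,0)\Psi_i$. Hence Assumption 2.6 holds for large $b$.

Hadamard's inequality in feature space gives $2\gamma_{i,M}\le\sum_{j=1}^4\log(1+\eta^2M\sup\Psi_{i,j}^2)$. Thus

$$\gamma_{1,M}+\gamma_{2,M}\le(1+o(1))\log b,\qquad\beta_N=(1+\eta+o(1))\,b\quad\text{uniformly in }N\le M .$$

Since $1/\log(1+\eta^2)\le(1+\eta^2)\eta^{-2}<(1+\eta)\eta^{-2}$, condition (5) holds for large $b$.

**Trajectory.** On the line $x_2=0$, the maximum of $LCB_0$ is $-\Delta t$, attained at $u=0$. So the filter applies $u=0$ until the state drifts to $x^0$, where exploration begins. We show by induction that the algorithm measures at $(x^q,e_2)$ for $q=0,\dots,Q$. It then reaches $x^{Q+1}\notin\mathcal C$.

Suppose the measurements so far were taken at $(x^p,e_2)$ for $p<q$. The cap in $\psi_2$ is inactive at $x^0,\dots,x^Q$, because $v(1+\eta^2v)^Q\le ve^{\eta^2vQ}=O(b^{\lambda-2})$. Dropping features can only lower a posterior variance, so

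$$\sigma^2_{2,q}(x^q,e_2)\ge\frac{\psi_2(x^q)^2}{1+\eta^2\sum_{p<q}\psi_2(x^p)^2}=v .$$

Hence $w_q(x^q,e_2)\ge w_*$.

On the slice $u=e_2$, which contains all the data, $F_1$ has RKHS norm at most $(1+\eta^2b^2)^{1/2}\le2\eta b$. Applying (9) on this slice with zero noise gives $|\mu_{1,q}(x^q,e_2)-P(q)|\le2\eta\,w_q(x^q,e_2)$. Since $(1-2\eta)w_*=\frac14+\eta$, we obtain

$$LCB_q(x^q,e_2)\le\tfrac12-h_q,\qquad UCB_q(x^q,e_2)\ge1+2\eta-h_q .$$

For $q\ge1$ we have $f(x^q)=0$, and the second feature vanishes on all the data. So the mean at $(x^q,u)$ is $u_2\mu_q(x^q,e_2)$, and the width is at least $u_2w_q(x^q,e_2)$. As $h_q\le\frac12$,

$$LCB_q(x^q,u)\le u_2\,LCB_q(x^q,e_2)\le\tfrac12-h_q\qquad\text{for all }u\in\mathcal U,$$

and exploration is triggered again.

Finally, for every $q\le Q$ the mean vanishes at $u=0$ and $u=e_1$. The width at these inputs is at most $(1+\eta)(1-h_q)+o(1)<1+2\eta-h_q$. Since $UCB_q$ is convex in $u$, its unique maximizer is $e_2$. This completes the induction and proves (a).

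### B.2. Scaling Factor and Normalization

Parts (b) and (c) use the same scalar system, with a parameter $a>0$:

$$\dot x=au,\qquad\mathcal X=(-2,2),\qquad\mathcal U=[-1,2],\qquad h=1-x^2,\qquad\alpha(r)=ar,\qquad\epsilon=a .$$

Take $L_h=4$, $\pi_{\rm nom}=2$, $x(0)=0$ and any $\Delta t>0$. Assumption 2.4 holds because $2|x|\ge x^2$ on $\mathcal X$. The right-hand side of (3) is $a(x^2-\frac12)$. For both kernels below, the prior width exceeds $a/2$ for all $u$ and is largest at $u=2$. The first measurement is therefore taken at $(x,u)=(0,2)$.

**Part (b).** Let $k=(1+uu')/5$, $B=3a$ and $s=4a$, with noise uniform on $\{-4a,4a\}$. Since $\gamma_N=O(\log N)$, some $M$ satisfies (5).

With probability $1/2$, the first measurement equals $-2a$, which has the wrong sign. In that case

$$LCB_1(x,2)\ge\frac{4ax}{1+16a^2}-16a\beta_1 .$$

Under (7), $\beta_1\to0$ as $a\to0$. For small $a$, the bound above therefore exceeds $a(x^2-\frac12)$ on $[0,2)$. The filter accepts $u=2$ from then on, and the state leaves $\mathcal C=[-1,1]$.

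**Part (c).** Let $k=a^2(1+uu')$ and $B=s=1$, with zero noise. As $a\to\infty$, both $\gamma_1$ and $\beta_1^2$ are of order $\log a$, so $M=1$ satisfies (5).

After the first measurement, (2) gives $|\mu_1(x,u)|\le2a$ and $\sigma_1^2(x,u)\ge a^2(2-u)^2/5$. For $u\le1$ and large $a$,

$$LCB_1(x,u)\le8a-4a\beta_1/\sqrt5<-a/2 .$$

Until the next update, the filter thus applies only inputs $u>1$. The state must leave $\mathcal C$ unless a second measurement is taken. ∎
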